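# State-Augmented Resource Management without Matched Dual Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A state-augmented radio resource management (RRM) policy is trained on dual variables drawn from one distribution, and is then executed on dual variables produced by its own constraint violations. The existing proof of near-optimality assumes that these two distributions coincide. We remove this assumption and determine, up to a logarithmic factor, the cost of doing so. For every problem with $c$ constraints, we construct a batch of $O(c^2\log(1/\varepsilon))$ dual variables with the following property: any model with average training error $\varepsilon$ on the batch, executed through a lookup rule, is almost surely feasible and loses only $O(\varepsilon c\log(2c))$ in utility beyond the usual step-size term. No training distribution can guarantee a loss of order below $c\varepsilon$. For distributions chosen independently of the problem, the optimal loss is $\Theta(\varepsilon^{1/(c+1)})$. We also give a resampling procedure that needs no knowledge of the dual function and attains $O(c^2\varepsilon)$ after polynomially many training rounds.

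## I. Introduction

Many resource management tasks in wireless networks ask for the largest utility of the users' long-term average performance under constraints on the same averages. Dual descent solves such problems by alternating between Lagrangian maximization and multiplier updates [1], [2], but the maximization is usually too expensive to perform online. State augmentation [3] moves it offline: a single model, which receives the multipliers as an input, is trained to maximize the Lagrangian on average over random multipliers.

NaderiAlizadeh, Eisen, and Ribeiro [4] developed this approach for RRM. Their main result [4, Thm. 2] asserts almost-sure feasibility and an expected utility gap of $c\eta G^2/2+M\nu$. Here $\eta$ is the dual step size, $G$ bounds the $c$ constraints, $M$ is a Lipschitz constant, and $\nu$ is the average approximation error of the parameterization. The proof assumes that the multipliers visited during execution follow the training distribution. Since these multipliers are generated by the trained model itself, the assumption need not hold.

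Later work has addressed this issue only in part. Uslu et al. [5] restate the theorem with accuracy measured along exact dual descent, and sample training multipliers from roll-outs to bring the distributions closer. Their convergence analysis concerns exact Lagrangian maximizers, as does the finite-horizon bound in [6, Prop. 3]. The classical theory of approximate maximizers [2] needs accuracy at every multiplier visited. A recent analysis of adversarially chosen training weights in multi-objective learning [7] likewise assumes uniform accuracy.

In this paper, we derive feasibility and near-optimality from the *average training error alone*, with no hypothesis on the law of the dual iterates. Both conclusions hold almost surely, and the benchmark includes time sharing among unparameterized policies. We also show that the term $M\nu$ cannot survive the removal of the matching assumption. The correct order is $cM\nu$, up to a factor $\log(2c)$, for the best problem-dependent training distribution. It is $(M\nu)^{1/(c+1)}$ for the best problem-independent one.

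Our main tool is a distribution that detects, in mean, every convex minorant of a given convex function whose minimum is appreciably lower. The closest earlier construction is the exploratory distribution of Bubeck and Eldan [8, Thm. 1]. It treats arbitrary convex alternatives and loses a factor of order $c^{10.5}\log^2(c/\varepsilon)$ in mean. The dimension dependence of their bandit problem has since been much improved [9], [10], but we know of no nearly linear bound for the one-sided mean difference needed here. We obtain one from Forster's radial isotropic position [11] and a hyperbolic-cosine potential.

Section II states the RRM problem. Section III describes state-augmented training and its limits. Section IV presents the proposed algorithm and its guarantees, Section V specializes them to power control, and Section VI concludes. All proofs are in the appendices.

## II. Problem Formulation

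Let $H_0,H_1,\dots$ be identically distributed network states. A policy is a measurable map $p$ from states to a set $\mathcal A$ of admissible decisions. Given a performance function $f$, the ergodic performance of $p$ is $x(p)=\mathbb E f(H,p(H))$. For a concave utility $U$ and concave constraints $g=(g_1,\dots,g_c)$, the RRM problem is
$$
P^\star=\sup_p\ U(x(p))\quad\text{s.t.}\quad g(x(p))\ge 0. \tag{1}
$$
The parameterized optimum used as the benchmark in [4] is at most $P^\star$.

**Assumption 1.** On the closed convex hull of the range of $f$, we have $|U|\le G$ and $|g_i|\le G$. Some policy $\hat p$ satisfies $g(x(\hat p))\ge G'\mathbf 1$ with $G'>0$.

Apart from the bound on $U$, these are the hypotheses of [4, Thm. 1]. Put $n=c+1$ and index the coordinates of $\mathbb R^n$ by $0,\dots,c$. Let $y(p)=\big(U(x(p)),g(x(p))\big)$, and let $\mathcal Y\subset[-G,G]^n$ be the closed convex hull of all these vectors. Define
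$$
D^\star=\max\{y_0:\ y\in\mathcal Y,\ y_1,\dots,y_c\ge0\},\qquad 
\Lambda=\frac{D^\star-U(x(\hat p))}{G'} . \tag{2}
$$
Thus $D^\star\ge P^\star$, and $\Lambda$ is the usual Slater bound on the optimal multipliers. Throughout, $\|\cdot\|$ is the Euclidean norm.

## III. State-Augmented Training in the Dual Domain

We represent a multiplier $\mu\in\mathbb R^c_+$ by the weight $w=(1,\mu)/(1+\|\mu\|_1)$ in the probability simplex $\Sigma\subset\mathbb R^n$. Weights with $w_0=0$ represent multipliers at infinity. The normalized dual function is $h(w)=\max_{y\in\mathcal Y}w^Ty$.

A state-augmented model $\phi$ assigns a policy $p(\cdot,w;\phi)$ to each $w$, and we write $y_\phi(w)=y(p(\cdot,w;\phi))$. Training on a distribution $q$ over $\Sigma$ seeks
$$
\phi^\star\in\arg\max_\phi\ \mathbb E_{w\sim q}\big[w^Ty_\phi(w)\big]. \tag{3}
$$
The training objective of [4] takes this form once its multiplier distribution is reweighted by $1+\|\mu\|_1$. The *training error* of a model is
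$$
\mathcal E(\phi;q)=\mathbb E_{w\sim q}\big[h(w)-w^Ty_\phi(w)\big]. \tag{4}
$$

**Definition 1** (after [4]). A parameterization is near-universal with degree $\nu$ under $q$ if, for every measurable family of policies $(p_w)$, some $\phi$ satisfies $\mathbb E_{w\sim q}\mathbb E_H\|p(H,w;\phi)-p_w(H)\|_\infty\le\nu$.

Suppose that $f$ is $M$-Lipschitz in the decision, in expectation, and that $U$ and the $g_i$ are $1$-Lipschitz, all in the maximum norm. Applying Definition 1 to policies $p_w$ that nearly attain $h(w)$ gives
$$
\mathcal E(\phi^\star;q)\le M\nu. \tag{5}
$$
We therefore state our results in terms of $\mathcal E$, which also accounts for inexact training.

We first identify what a small training error cannot guarantee. Say that a model *loses at least* $\gamma$ if every sequence of inputs that makes it asymptotically feasible has limit superior utility at most $P^\star-\gamma$. This covers every execution rule, including dual descent with any step size.

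**Theorem 1.** *Let $0<\varepsilon<1/c$. The following hold for problems with $G=2$, $M=1$, and affine $U$ and $g$.*

*(i) For every $G'\in(0,1]$, there is a problem with $\Lambda=1/G'$ such that, for every $q$, some model with $\mathcal E(\phi;q)\le\varepsilon$ loses at least $c\Lambda\varepsilon$. If $c\varepsilon>G'$, this model cannot be made feasible.*

*(ii) For every $q$, there is a problem with $G'=1$ and $\Lambda\le 3/2$ in which some model with $\mathcal E(\phi;q)\le\varepsilon$ loses at least $\frac12\varepsilon^{1/(c+1)}$.*

*In both cases, for any $\nu\in(\varepsilon,1]$, the model is the unique solution of (3) within a parameterization that is near-universal with degree $\nu$ under every distribution.*

*Proof.* See Appendix A. ∎

Consequently, the conclusion of [4, Thm. 2] does not hold in general once the matching assumption is dropped. With $c=50$, for example, part (ii) permits a loss of $0.33$ at training error $10^{-9}$.

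## IV. Proposed State-Augmented Algorithm with Dual Lookup

We train on a finite batch $w_1,\dots,w_B\in\Sigma$ and record an estimate $\tilde y_j$ of each $y_\phi(w_j)$. These vectors are already evaluated when computing (3). During execution, the dual variable follows the update of [4]. The model, however, receives the batch element whose recorded performance is best for the current dual variable.

> **Algorithm 1: Execution Phase.** Set $\mu_0=0$. For $k=0,1,\dots$:
>
> 1. Select $j_k\in\arg\max_j\,(1,\mu_k)^T\tilde y_j$.
> 2. Apply $p(H_t,w_{j_k};\phi)$ for $T_0$ time steps, and let $\bar f_k$ be the average performance over these steps.
> 3. Set $\mu_{k+1}=[\mu_k-\eta\, g(\bar f_k)]_+$.

Let $\bar x_K=\frac1K\sum_{k<K}\bar f_k$, and let $\mathcal F_k$ denote the history before block $k$.

**Assumption 2.** For some $\zeta\ge0$, we have $\|\tilde y_j-y_\phi(w_j)\|_\infty\le\zeta$ for all $j$, and
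$$
\big\|\mathbb E\big[(U(\bar f_k),g(\bar f_k))\mid\mathcal F_k\big]-y_\phi(w_{j_k})\big\|_\infty\le\zeta\quad\text{for all }k.
$$

The analysis in [4] treats block averages as unbiased, which corresponds to $\zeta=0$. We can now state the main result.

**Theorem 2.** *Let Assumption 1 hold, and fix $\varepsilon>0$ and $\zeta\ge0$. Let $\Delta$ be either*

*(a) $\Delta=2000\,n\operatorname{arsinh}(2n)\,\varepsilon$, which is $O(\varepsilon c\log(2c))$; or*

*(b) $\Delta=(1+12G)\,\varepsilon^{1/(c+1)}$.*

*Suppose that $\delta:=\Delta+3\zeta\le G'/2$. Then there is a batch, with uniform distribution $q$, having the following property. For every model with $\mathcal E(\phi;q)\le\varepsilon$ and every $\eta>0$, Algorithm 1 under Assumption 2 is feasible,*
$$
g(\bar x_K)\ge-O\!\left(\frac{\log K}{K}\right)\mathbf 1\quad\text{a.s.}, \tag{6}
$$
*and near-optimal,*
$$
\liminf_{K\to\infty}U(\bar x_K)\ \ge\ D^\star-\frac{c\eta G^2}{2}-2(1+\Lambda)\delta\quad\text{a.s.} \tag{7}
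$$
*In case (a), the batch consists of $O(c^2\log(G/\varepsilon))$ finite multipliers. It depends on the problem, but not on the parameterization or the model. In case (b), it depends only on $c$ and $\varepsilon$.*

*Proof.* See Appendix B. ∎

Take $\zeta=0$ and a parameterization that is near-universal on the batch. By (5), case (a) gives $\phi^\star$ the gap
$$
c\eta G^2/2+O\big((1+\Lambda)\,c\log(2c)\,M\nu\big).
$$
Theorem 1(i) shows that both the last term and the smallness condition on $\varepsilon$ are optimal up to $O(\log(2c))$. Theorem 1(ii) shows that case (b) is optimal among problem-independent distributions, up to a constant that does not depend on $c$.

The proof rests on the following notions.

**Definition 2.** A vector $z\in[-G,G]^n$ is *achievable* if $z\le y$ for some $y\in\mathcal Y$. A model *reaches* $z'\in\mathbb R^n$ on a batch if $\max_j u^Ty_\phi(w_j)\ge u^Tz'$ for every $u\in\Sigma$.

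If a model fails to reach a target, all its outputs on the batch lie on the wrong side of a single hyperplane. Convexity then forces training error even at weights far from the normal of that hyperplane. We choose the batch so that this error exceeds $\varepsilon$ on average, whichever hyperplane is responsible.

### A. Practical Considerations

The batch in Theorem 2(a) is built from the set $\mathcal Y$, and we do not claim that it can be computed efficiently. At the price of a larger factor, a batch can be found using only the training routine.

We use John's theorem [12]. Let $\{A(o+x):\|x\|\le1\}$ be the ellipsoid of largest volume in a convex body $C\subset\mathbb R^n$. Then $C\subset\{A(o+x):\|x\|\le n\}$. Moreover, there are at most $n(n+3)/2$ unit vectors $x_j$ with $A(o+x_j)\in\partial C$, and weights $\pi_j>0$, such that
$$
\sum_j\pi_j=1,\qquad\sum_j\pi_jx_j=0,\qquad\sum_j\pi_jx_jx_j^T=I/n. \tag{8}
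$$

> **Algorithm 2: Training Phase with Resampling.** Given a target $z$ and $\Delta>0$, start with the list $\mathcal L=\{\Delta\mathbf 1\}$ and repeat:
>
> 1. Compute $A,o,x_j,\pi_j$ for $C=\{w\ge0:\ w^Ty\le1\ \text{for all }y\in\mathcal L\}$. Put $\bar w_j=A(o+x_j)$ and $w_j=\bar w_j/\|\bar w_j\|_1$.
> 2. Train a model $\phi$ on the distribution that gives $w_j$ mass proportional to $\pi_j(2+x_j^To)\|\bar w_j\|_1$.
> 3. Test, by linear programming, whether $\phi$ reaches $z-\Delta\mathbf 1$ on this batch. If so, return $\phi$ and the batch.
> 4. Otherwise, append all vectors $y_\phi(w_j)-z+\Delta\mathbf 1$ to $\mathcal L$.

**Theorem 3.** *Let Assumption 1 hold. Suppose that, for any finitely supported $q$, the training routine returns a model with $\mathcal E(\phi;q)\le\varepsilon$, together with its vectors $y_\phi(w_j)$. Let $\Delta=64n^2\varepsilon$ and $\delta=\Delta+3\zeta\le G'/2$.*

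*Then Algorithm 2, combined with bisection on the utility target, uses $O(c^5\log^2(G/\varepsilon))$ training rounds. It returns one model and a batch of size at most $n(n+3)/2$, for which Algorithm 1 satisfies (6) and (7) under Assumption 2.*

*Proof.* See Appendix C. ∎

**Remark 1.** The factor $c$ in Theorem 1(i) is the cost of executing a *single* model trained by (3). The lower bound does not apply to schemes that store several separately trained models or change the training objective.

## V. Application to Power Control

Consider the $m$-user interference channel of [4], with powers $p\in[0,P_{\max}]^m$, noise power $N_0$, and rates
$$
f_i(H,p)=\log_2\Big(1+\frac{p_i|h_{ii}|^2}{N_0+\sum_{j\ne i}p_j|h_{ji}|^2}\Big).
$$
Take $U(x)=\frac1m\sum_ix_i$ and $g_i(x)=x_i-f_{\min}$, so that $c=m$. Assume that the gains are bounded and independent across blocks, and that the rate $f_{\min}+G'$ can be delivered to all users. Since $U$ and $g$ are affine, Assumption 2 holds with $\zeta=0$ for an exact table and any $T_0$.

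Theorem 2(a) then shows that a training error of order $G'/(m\log(2m))$ suffices for all $m$ users to obtain their minimum rates almost surely. This applies to any architecture, including graph neural networks. The lookup costs $O(mB)$ operations per block. The lower bounds of Theorem 1 concern the general problem (1), and we do not assert them for this channel model.

## VI. Concluding Remarks

Feasibility and near-optimality of a state-augmented policy can be derived from its average training error, without any assumption on the law of its dual iterates. The choice of training multipliers decides whether the loss is linear in that error or proportional to its $(c+1)$-th root. Two questions remain open: whether the logarithm in Theorem 2(a) is necessary, and whether a nearly linear dependence on $c$ is attainable with polynomially many training rounds. We have not optimized the numerical constants.

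## Appendix A: Proof of Theorem 1

Both constructions have one network state, with $f(H,p)=p$, $U(x)=x_0$, and $g_i(x)=x_i$. We specify finitely many *generators* in $[-1,1]^n$ and let $\mathcal A$ be the set of points of $[-2,2]^n$ dominated by a generator. For $w\in\Sigma$, the value $h(w)$ is then attained at a generator.

*Part (i).* The generators are $(1,0,\dots,0)$ and $(0,G',\dots,G')$. Hence $P^\star=D^\star=1$ and $\Lambda=1/G'$. Given $q$, choose $i\ge1$ with $\mathbb E_qw_i\le1/c$. On input $w$, let the model output the best generator with its $i$-th coordinate lowered by $c\varepsilon$. Its training error is $c\varepsilon\,\mathbb E_qw_i\le\varepsilon$.

Every output, and hence every time average, satisfies $x_0\ge0$ and
$$
G'x_0+x_i=G'-c\varepsilon .
$$
Asymptotic feasibility therefore forces $\limsup x_0\le1-c\varepsilon/G'$, and it is impossible if $c\varepsilon>G'$.

*Part (ii).* Put $\gamma=\frac12\varepsilon^{1/n}$, and let $\lambda\in\mathbb R_+^c$ satisfy $\|\lambda\|_1\le1$. The generators are $(\gamma,0,\dots,0)$ and the vectors $(-\lambda^T\sigma,\sigma)$ for $\sigma\in\{-1,1\}^c$. All of them satisfy $(1,\lambda)^Tx\le\gamma$, so $P^\star=D^\star=\gamma$. The choice $\sigma=\mathbf 1$ gives $G'=1$ and $\Lambda\le3/2$.

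Let the model output the best generator of the second kind. All its outputs satisfy $(1,\lambda)^Tx=0$, so it loses at least $\gamma$. Its error vanishes when $w_0=0$, and is at most $[\gamma-\|\mu-\lambda\|_1]_+$ at the weight representing $\mu$.

Now draw $\lambda$ uniformly from its range, which has volume $1/c!$. The expected training error is at most
$$
c!\int_{\mathbb R^c}[\gamma-\|v\|_1]_+\,dv=\int_0^\gamma(2r)^c\,dr=\frac{\varepsilon}{2n}.
$$
Some $\lambda$ therefore gives $\mathcal E(\phi;q)\le\varepsilon$.

*Near-universality.* Let the parameterization consist of the model above and all maps $w\mapsto\max\{p_w-\nu\mathbf 1,-2\cdot\mathbf 1\}$, where $w\mapsto p_w\in\mathcal A$ is measurable and the maximum is coordinatewise. Such a map is within $\nu$ of $p_w$ everywhere, which gives near-universality. Each of its outputs is dominated by a generator minus $\nu\mathbf 1$, so its training error is at least $\nu>\varepsilon$. Thus (3) selects the model above. ∎

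## Appendix B: Proof of Theorem 2

### A. Feasibility and Optimality of a Model That Reaches Its Target

The first step is a standard drift argument [2], [13].

**Lemma 1.** *Let $\delta=\Delta+3\zeta>0$ and $z=(z_0,2\delta,\dots,2\delta)$. If $\phi$ reaches $z-\Delta\mathbf 1$ and Assumptions 1 and 2 hold, then (6) holds and $\liminf_K U(\bar x_K)\ge z_0-\delta-c\eta G^2/2$ almost surely.*

*Proof.* Write $U_k=U(\bar f_k)$ and $g_k=g(\bar f_k)$. Assumption 2 and the choice of $j_k$ give
$$
\begin{aligned}
\mathbb E[U_k+\mu_k^Tg_k\mid\mathcal F_k]&\ge\max_j(1,\mu_k)^Ty_\phi(w_j)-3\zeta(1+\|\mu_k\|_1)\\
&\ge z_0-\delta+\delta\|\mu_k\|_1 .
\end{aligned} \tag{9}
$$
The dual update gives
$$
\|\mu_{k+1}\|^2\le\|\mu_k\|^2-2\eta\,\mu_k^Tg_k+c\eta^2G^2. \tag{10}
$$
Since $|U_k|\le G$, it follows that $\mathbb E[\|\mu_{k+1}\|^2\mid\mathcal F_k]\le\|\mu_k\|^2-2\eta\delta\|\mu_k\|+C_1$ for a constant $C_1$. By Jensen's inequality, $\|\mu_k\|$ has conditional drift at most $-\eta\delta/2$ outside a fixed ball. Its increments are bounded by $\eta G\sqrt c$.

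Using $e^t\le1+t+t^2$ for $|t|\le1$, we obtain, for small enough $r>0$ and a constant $C_2$,
$$
\mathbb E\big[e^{r\|\mu_{k+1}\|}\mid\mathcal F_k\big]\le(1-r\eta\delta/4)\,e^{r\|\mu_k\|}+C_2 .
$$
Hence $\sup_k\mathbb Ee^{r\|\mu_k\|}<\infty$, and the Borel–Cantelli lemma gives $\|\mu_k\|=O(\log k)$ almost surely. By concavity and the dual update,
$$
g(\bar x_K)\ge\frac1K\sum_{k<K}g_k\ge-\frac{\mu_K}{\eta K},
$$
which proves (6).

The variables $U_k+\mu_k^Tg_k$ have uniformly bounded second moments. By (9) and the strong law for martingale differences, their averages have limit inferior at least $z_0-\delta$ almost surely. Summing (10) gives $\frac1K\sum_{k<K}\mu_k^Tg_k\le c\eta G^2/2$. Concavity of $U$ finishes the proof. ∎

Mixing a maximizer in (2) with $y(\hat p)$, with weight $2\delta/G'\le1$ on the latter, shows that
$$
z=(D^\star-2\Lambda\delta,\ 2\delta,\dots,2\delta) \tag{11}
$$
is achievable. By Lemma 1, it remains to find a batch on which $\mathcal E(\phi;q)\le\varepsilon$ forces $\phi$ to reach $z-\Delta\mathbf 1$.

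For any achievable $z$ and $0<\Delta\le G$, define
$$
\mathcal Z=\mathcal Y-z+\Delta\mathbf 1\subset[-3G,3G]^n,\qquad s(w)=\max_{y\in\mathcal Z}w^Ty\quad(w\in\mathbb R^n).
$$
This translation does not change training errors, and achievability gives
$$
s(w)\ge\Delta\|w\|_1\quad\text{for all }w\ge0. \tag{12}
$$

### B. One Weight That Detects Many Hyperplanes

Put $\ell=\operatorname{arsinh}(2n)>2$. For $w,u\in\Sigma$, define
$$
\Gamma(w,u)=\max_{0\le t\le1}\big[s(w)-s(w-tu)\big],\qquad
\bar\Gamma(w,u)=\min\{1,\ \ell\,\Gamma(w,u)/\Delta\}.
$$
Both functions are nonnegative and continuous. If $y\in\mathcal Z$ and $u^Ty\le0$, then $w^Ty\le(w-tu)^Ty\le s(w-tu)$ for all $t\ge0$. Hence
$$
s(w)-w^Ty\ \ge\ \Gamma(w,u)\qquad\text{whenever }y\in\mathcal Z,\ u^Ty\le0. \tag{13}
$$

**Lemma 2.** *For every finitely supported distribution $\rho$ on $\Sigma$, some $w\in\Sigma$ with positive entries satisfies $\mathbb E_{u\sim\rho}\bar\Gamma(w,u)\ge1/(500n)$.*

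*Proof.* We prove the bound $1/(476n)$ for some $w\in\Sigma$; continuity then allows $w$ to be moved into the interior. Since $\bar\Gamma$ is uniformly continuous, we may assume by approximation that $\rho$ is uniform on points $u_1,\dots,u_N\in\Sigma$, with $N\ge2n$, any $n$ of which are linearly independent. Write $\operatorname{av}$ for the average over $\{1,\dots,N\}$.

For such points, Forster's theorem [11] provides an invertible matrix $S$ for which the unit vectors $v_i=Su_i/\|Su_i\|$ satisfy
$$
\operatorname{av}_i v_iv_i^T=I/n. \tag{14}
$$
Let $\tilde s(x)=s(S^{-1}x)$, which is the support function of $S^{-T}\mathcal Z$.

*Step 1: Choice of the weight.* Define
$$
\mathcal K=\{a\in\mathbb R^N:\operatorname{av}_l\cosh a_l\le2\},\qquad X(a)=\operatorname{av}_l(2\ell+a_l)v_l .
$$
Let $a$ maximize $\tilde s(X(\cdot))$ over the compact set $\mathcal K$, and put $x=X(a)$. By (12), $\tilde s(x)\ge\tilde s(X(0))>0$.

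Choose $y\in S^{-T}\mathcal Z$ with $y^Tx=\tilde s(x)$. For every $a'\in\mathcal K$ we have $y^TX(a')\le\tilde s(X(a'))\le y^Tx$. Thus $a$ also maximizes the affine function $y^TX(\cdot)$ over $\mathcal K$. This function is nonconstant, because $y\neq0$ and the $v_l$ span $\mathbb R^n$. The Lagrange conditions give a positive multiple $\xi$ of $y$ with
$$
\operatorname{av}_l\cosh a_l=2,\qquad \sinh a_l=\xi^Tv_l\ \ \text{for all }l. \tag{15}
$$

Since $\cosh t-1\le|\sinh t|\le\cosh t$, we have $1\le\operatorname{av}_l|\sinh a_l|\le2$. By (14) and (15), $\xi=n\operatorname{av}_l(\sinh a_l)v_l$. Hence $\|\xi\|\le2n$, and (15) yields
$$
|a_l|\le\ell\quad\text{for all }l. \tag{16}
$$
So $S^{-1}x$ is a positive combination of the $u_l$, and $w=S^{-1}x/\|S^{-1}x\|_1$ belongs to $\Sigma$.

Moreover, $0<\xi^Tx=\operatorname{av}_l(2\ell+a_l)\sinh a_l$. Together with (16), this gives $\operatorname{av}_l\sinh a_l\ge-\frac12\operatorname{av}_l|\sinh a_l|$. Consequently,
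$$
\operatorname{av}_l[\sinh a_l]_+\ge\tfrac14\operatorname{av}_l|\sinh a_l|\ge\tfrac14 . \tag{17}
$$

*Step 2: Subtracting $v_i$ creates slack.* Let $\tau=1/10$ and $a^{(i)}_l=a_l-\tau v_i^Tv_l$. By (14), $X(a^{(i)})=x-(\tau/n)v_i$. Taylor's theorem, the bound $\cosh(t+t')\le e^{|t'|}\cosh t$, and (14)–(15) give
$$
\operatorname{av}_l\cosh a_l^{(i)}\le2-\frac\tau n\sinh a_i+\frac{\tau^2e^\tau}2Q_i,
\qquad Q_i=\operatorname{av}_l(v_i^Tv_l)^2\cosh a_l .
$$
Define $\beta_i=[2-\operatorname{av}_l\cosh a^{(i)}_l]_+\in[0,1]$. Then $\beta_i\ge\frac\tau n[\sinh a_i]_+-\frac12\tau^2e^\tau Q_i$. By (14) and (15), $\operatorname{av}_iQ_i=2/n$, so (17) gives
$$
\operatorname{av}_i\beta_i\ge\frac1n\Big(\frac\tau4-\tau^2e^\tau\Big)\ge\frac1{72n}. \tag{18}
$$

*Step 3: Slack forces a decrease of the support function.* Fix $i$ with $\beta_i>0$. By (16), $0<2\ell+a_l^{(i)}\le3.05\,\ell$. Put
$$
\gamma_i=\frac{\beta_i}{6.1\,\ell},\qquad a'_l=a_l^{(i)}+\gamma_i\big(2\ell+a^{(i)}_l\big).
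$$
Then $|a'_l-a_l^{(i)}|\le\beta_i/2$, so $\operatorname{av}_l\cosh a'_l\le e^{\beta_i/2}(2-\beta_i)\le2$. Thus $a'\in\mathcal K$, and $X(a')=(1+\gamma_i)X(a^{(i)})$. Maximality of $a$ and positive homogeneity of $\tilde s$ give
$$
\tilde s(x)-\tilde s\Big(x-\frac\tau nv_i\Big)\ge\frac{\gamma_i}{1+\gamma_i}\,\tilde s(x)\ge\frac{\beta_i}{6.6\,\ell}\,\tilde s(x).
$$

After applying $S^{-1}$ and dividing by $\|S^{-1}x\|_1$, the point $x-(\tau/n)v_i$ becomes $w-t_iu_i$ for some $t_i>0$. This point is a positive combination of the $u_l$, so its coordinate sum $1-t_i$ is positive. Hence $t_i\le 1$, and (12) gives $\Gamma(w,u_i)\ge\Delta\beta_i/(6.6\,\ell)$.

It follows that $\bar\Gamma(w,u_i)\ge\beta_i/6.6$, which also holds when $\beta_i=0$. Averaging and using (18) proves the lemma, since $72\cdot6.6<476$. ∎

### C. Construction of the Batch in Case (a)

For $0<r\le2$, the simplex $\Sigma$ has an $r$-net in the $\ell_1$ norm with at most $(6/r)^c$ points. Indeed, a maximal $(r/2)$-separated set in the last $c$ coordinates has at most $(1+4/r)^c$ points, by comparison of volumes. Let $\mathcal N$ be such a net with $r=\varepsilon/(6G)$, and put $B=\lceil4000\,nc\ln(36G/\varepsilon)\rceil$.

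We select the batch by multiplicative weights [14]. For $j=1,\dots,B$, let $w_j$ be the weight given by Lemma 2 for the distribution on $\mathcal N$ proportional to $\exp\big(-\sum_{j'<j}\bar\Gamma(w_{j'},u)\big)$. Since $e^{-t}\le1-0.63t$ on $[0,1]$, induction gives
$$
\sum_{u\in\mathcal N}\exp\Big(-\sum_{j=1}^B\bar\Gamma(w_j,u)\Big)\le|\mathcal N|\exp\Big(-\frac{0.63B}{500n}\Big).
$$
For each $u\in\mathcal N$, we therefore have
$$
\frac1B\sum_j\bar\Gamma(w_j,u)\ge\frac{0.63}{500n}-\frac1{4000n}\ge\frac1{1000n}.
$$
Thus $\frac1B\sum_j\Gamma(w_j,u)\ge\Delta/(1000n\ell)=2\varepsilon$ on $\mathcal N$. Since $\Gamma$ is $3G$-Lipschitz in $u$ for the $\ell_1$ norm,
$$
\frac1B\sum_j\Gamma(w_j,u)\ge\frac32\varepsilon\quad\text{for all }u\in\Sigma. \tag{19}
$$

Suppose that $\phi$ does not reach $z-\Delta\mathbf 1$. Then some $u\in\Sigma$ has negative inner product with every translated output $y_\phi(w_j)-z+\Delta\mathbf 1\in\mathcal Z$. By (13) and (19), $\mathcal E(\phi;q)\ge\frac32\varepsilon$. Hence every model with $\mathcal E(\phi;q)\le\varepsilon$ reaches $z-\Delta\mathbf 1$, and Lemma 1 with (11) proves case (a).

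### D. Construction of the Batch in Case (b)

Take as the batch an $r$-net with $r=6\varepsilon^{1/n}$. The condition $\Delta\le G'/2\le G/2$ ensures $r\le2$, so $B\le\varepsilon^{-c/n}$. Errors are nonnegative, so the error at each batch element is at most $B\varepsilon\le\varepsilon^{1/n}$.

Given $u\in\Sigma$, choose $w_j$ within distance $r$ of it. Since $h(w_j)\ge w_j^Tz$,
$$
u^T\big(y_\phi(w_j)-z\big)\ge w_j^T\big(y_\phi(w_j)-z\big)-2Gr\ge-(1+12G)\varepsilon^{1/n}=-\Delta .
$$
Thus $\phi$ reaches $z-\Delta\mathbf 1$, and Lemma 1 applies. ∎

## Appendix C: Proof of Theorem 3

We first bound the number of rounds of Algorithm 2 for an achievable target $z$, using $\mathcal Z$ and $s$ from Appendix B. As in the method of inscribed ellipsoids [15], progress is measured by the volume of the largest ellipsoid in $C$. Put $\theta=1/(32n^2)$.

### A. An Unsuccessful Round Cuts the Ellipsoid

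Use the coordinates $x$ defined by $w=A(o+x)$. In them, $C$ lies in each half-space $x_j^Tx\le1$, and the point $w=0\in C$ is $x=-o$. Hence $\|o\|\le n$ and $\alpha_j:=1+x_j^To\ge0$. By (8), $\sum_j\pi_j\alpha_j=1$. Also $\bar w_j\ne0$, because an inscribed ellipsoid cannot touch a vertex of $C$.

Let $y_j=y_\phi(w_j)-z+\Delta\mathbf 1$ and $r_j=s(\bar w_j)-\bar w_j^Ty_j\ge0$. Since $\|\bar w_j\|_1\le1/\Delta$, the training guarantee gives
$$
\sum_j\pi_j(1+\alpha_j)r_j\le\varepsilon\sum_j\pi_j(1+\alpha_j)\|\bar w_j\|_1\le\frac{2\varepsilon}\Delta=\theta. \tag{20}
$$

If the round is unsuccessful, some $u\in\Sigma$ satisfies $u^Ty_j<0$ for all $j$. Put
$$
\xi_j=A^Ty_j\neq0,\qquad\hat\xi_j=\xi_j/\|\xi_j\|,\qquad d_j=\|\hat\xi_j-x_j\|\le2 .
$$
We claim that some $j$ satisfies
$$
\xi_j^To+(1-\theta)\|\xi_j\|>1. \tag{21}
$$

Suppose not. Let $\mathcal J$ be the set of indices $j$ with $\bar w_j^Ty=1$ for some $y\in\mathcal L$. Every element of $\mathcal L$ is dominated by a point of $\mathcal Z$. For $j\in\mathcal J$ we thus have $s(\bar w_j)\ge1$, that is, $\xi_j^T(o+x_j)\ge1-r_j$. Combining this with the failure of (21), and separately with $\|o+x_j\|\le n+1$, gives
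$$
\|\xi_j\|\big(d_j^2/2-\theta\big)\le r_j,\qquad 1\le r_j+\|\xi_j\|\big(\alpha_j+(n+1)d_j\big).
$$

If $d_j^2/2>\theta$, multiply the second inequality by $d_j^2/2-\theta$ and use the first, together with $d_j^2/2\le d_j$. This gives
$$
d_j^2/2-\theta\le r_j\big(\alpha_j+(n+2)d_j\big),
$$
which holds trivially in the remaining case. Solving the quadratic inequality yields $d_j\le2(n+2)r_j+\sqrt{2\theta+2\alpha_jr_j}$. By (20), Jensen's inequality, and $n\ge2$,
$$
\sum_{j\in\mathcal J}\pi_jd_j\le2(n+2)\theta+2\sqrt\theta\le\frac1{8n}+\frac1{\sqrt8\,n}<\frac1{2n}. \tag{22}
$$

Now let $\omega=A^{-1}u/\|A^{-1}u\|$. For $j\in\mathcal J$, we have $\hat\xi_j^T\omega<0$, so $[x_j^T\omega]_+\le d_j$. For $j\notin\mathcal J$, the point $\bar w_j$ lies on a coordinate hyperplane. Then $x_j$ is a positive multiple of $-A^Te_i$ for a standard basis vector $e_i$, and $x_j^T\omega\le0$. By (8),
$$
\sum_{j\in\mathcal J}\pi_jd_j\ge\sum_j\pi_j[x_j^T\omega]_+=\frac12\sum_j\pi_j|x_j^T\omega|\ge\frac12\sum_j\pi_j(x_j^T\omega)^2=\frac1{2n}.
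$$
This contradicts (22) and proves (21). The next polytope is therefore contained in $C\cap\{x:\hat\xi^Tx\le1-\theta\}$ for some unit vector $\hat\xi$.

### B. Each Cut Reduces the Volume

In the same coordinates, write the next ellipsoid as $\{b+Rx:\|x\|\le1\}$, where $R$ is symmetric positive definite with eigenvalues $\sigma_i$. Since $b+Rx_j\in C$, the numbers $\kappa_j=1-x_j^Tb-x_j^TRx_j$ are nonnegative. By (8), $n\sum_j\pi_j\kappa_j=n-\operatorname{tr}R$. The decrease in log-volume is
$$
V=-\ln\det R=(n-\operatorname{tr}R)+\sum_i(\sigma_i-1-\ln\sigma_i),
$$
which is a sum of nonnegative terms.

Suppose that $V\le\theta^2/25$. Then every $\sigma_i\le2$. On $(0,2]$ we have $\sigma-1-\ln\sigma\ge(\sigma-1)^2/4$, so $\|I-R\|_F\le2\sqrt V$. By (8),
$$
b=n\sum_j\pi_jx_j\big[x_j^T(I-R)x_j-\kappa_j\big].
$$
The Cauchy–Schwarz inequality and (8) give
$$
\|b\|\le\Big(n\sum_j\pi_j\|(I-R)x_j\|^2\Big)^{1/2}+n-\operatorname{tr}R\le\|I-R\|_F+V .
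$$
The point $b+R\hat\xi$ satisfies the new constraint, so
$$
\theta\le\|b\|+\|I-R\|_F\le4\sqrt V+V<\theta,
$$
a contradiction. Each unsuccessful round therefore lowers the log-volume by more than $\theta^2/25$.

The initial polytope is $C_0=\{w\ge0:\|w\|_1\le1/\Delta\}$, and every later polytope contains $\frac{\Delta}{3G}C_0$. Hence, for an achievable target, Algorithm 2 returns within
$$
J=1+\big\lfloor25n\theta^{-2}\ln(3G/\Delta)\big\rfloor=O\big(c^5\log(G/\varepsilon)\big)
$$
rounds.

### C. Bisection on the Utility Target

Run Algorithm 2 for at most $J$ rounds on targets $(z_0,2\delta,\dots,2\delta)$ with $z_0\in[-G,G]$. By (11), it succeeds whenever $z_0\le D^\star-2\Lambda\delta$, and in particular at $z_0=-G$.

Bisect $[-G,G]$, moving the lower endpoint after a success and the upper endpoint after a failure. The upper endpoint never falls below $D^\star-2\Lambda\delta$. After $\lceil\log_2(2G/\delta)\rceil$ steps, we therefore hold a successful run with $z_0\ge D^\star-2\Lambda\delta-\delta$. Lemma 1, applied to the model and batch of that run, gives (6) and (7). ∎
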